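# Exponentially Fast Consensus in Social Learning: The Exact Rate for Generic Priors or Generic Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study agents on a strongly connected network who repeatedly average their own Bayesian posteriors with their neighbors' beliefs. Every agent has positive self-reliance, and some agent's prior includes the truth. It is known that beliefs in states distinguishable from the truth decay with a Lyapunov exponent $\lambda_1<0$, and that a consensus emerges even when the truth is not identifiable. The rate of that consensus was left open. We show that the entire belief profile converges with exponent at most $\max\{\lambda_1,\log\rho\}$, where $\rho$ is the second largest eigenvalue modulus of the weight matrix. When the truth is not identifiable, this exponent is exact on every such network for almost every prior. If all signal profiles have positive probability, it is also exact for every prior that disagrees about the indistinguishable states, for almost all weights. Under the same condition on signals, we determine the atomic part of the law of the consensus belief for every network and prior.**

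## I. Introduction

Evidence seldom settles every question on which people differ. A group may rule out some hypotheses by observation and be left with several that none of its members can tell apart. Agreement about these must come from conversation, while new observations keep disturbing the opinions being exchanged. This paper asks how long such agreement takes.

We work with the model of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi [2], in which each agent averages her Bayesian posterior with the beliefs of her neighbors. Molavi, Rahnama Rad, Tahbaz-Salehi, and Jadbabaie [1] proved two results about it, assuming strong connectivity, positive self-reliance, and a grain of truth. Beliefs in states distinguishable from the truth vanish with exponent at most $\lambda_1$, the top Lyapunov exponent of the linearized update. Beliefs in the remaining states converge to a common limit. The second result comes with no rate, and [1] leaves the rate of consensus for future work. We keep these assumptions and strengthen the two results to one exponential law for the whole belief profile.

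Section IV collects what we need about distinguishable states. Section V contains the main result, Proposition 3. The distance from the limiting consensus has an exponent $\kappa$ satisfying
$$\lambda_1\le\kappa\le\max\{\lambda_1,\log\rho\}.$$
The upper bound is a perturbation estimate. The substance of the paper is that it is attained, which requires showing that the signals do not cancel the slowest mode of the network. For a non-identifiable state, we prove this on every network for almost every prior.

We then treat *every* prior, assuming that all signal profiles can occur and that each informed agent can excite a slowest mode. The latter holds on vertex-transitive networks, and for almost all weights on any strongly connected graph. The bound is then attained unless disagreement becomes invisible to the informed agents in finite time, in which case $\kappa=\lambda_1$. An example shows that both outcomes can have positive probability. The same argument identifies the atoms of the consensus belief, with no condition on the modes.

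Earlier work on rates in this model concerns distinguishable states. Molavi and Jadbabaie [4] and Jadbabaie, Molavi, and Tahbaz-Salehi [5] bound the rate of learning in terms of the network and the signals. The closest result is that of Kayaalp, İnan, Telatar, and Sayed [6]. They show that the Lyapunov exponent is the exact rate for a variant of the rule, assuming identifiability. Without signals the model is DeGroot's [7], where the role of $\rho$ is classical; see DeMarzo, Vayanos, and Zwiebel [8] and Golub and Jackson [9]. Popescu and Vaidya [10] obtain consensus for linear averaging with summable additive perturbations. Our key lemma is in the spirit of Pemantle's theorem [11] that stochastic approximations avoid unstable points. Here, however, the noise is endogenous, takes finitely many values, and dies out exponentially at rates that can differ between agents.

## II. Model

### A. Environment

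There are $n\ge2$ agents and a finite set $\Theta$ of states, of which $\theta^*$ is the true one. In period $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set $S_i$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are independent over time with law $\ell(\cdot|\theta^*)$, and may be correlated across agents. The marginal likelihoods $\ell_i(s|\theta)$ are positive for all $s\in S_i$ and $\theta\in\Theta$. We write $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$.

### B. Belief Updates

The network is described by a row-stochastic matrix $A=[a_{ij}]$. Starting from a deterministic prior $\mu_{i,0}$, agent $i$ follows the rule
$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta),\tag{1}$$
where $m_{i,t}(s)=\sum_\theta\ell_i(s|\theta)\mu_{i,t}(\theta)$ is her forecast.

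### C. States of the World

Let $\Theta_i'=\{\theta:\ell_i(\cdot|\theta)\neq\ell_i(\cdot|\theta^*)\}$ and $\Theta'=\bigcup_i\Theta'_i$. The states in $\bar\Theta=\Theta\setminus\Theta'$ are those that nobody can distinguish from the truth. Agent $i$ is *informed* if $\Theta'_i\ne\emptyset$, and $\mathcal I$ is the set of informed agents.

A state of $\Theta'$ with zero prior for all agents keeps zero probability forever, so we delete such states at the outset. We assume $\Theta'\neq\emptyset$, since otherwise (1) is DeGroot's rule.

### D. Some Notation

The vector $\mu_t(\theta)\in\mathbb R^n$ lists the agents' beliefs in $\theta$, and $\bar\mu_t=(\mu_t(\theta))_{\theta\in\Theta'}$. We use the maximum norm and its induced matrix norm. The coordinate vectors are $\mathbf e_i$, their sum is $\mathbf 1$, and $\log0=-\infty$. Positive constants $c,C$ may change from line to line. They depend only on $A$, the likelihoods, and a parameter $r$ introduced in Section V.

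Put $L_i(s,\theta)=\ell_i(s|\theta)/\ell_i(s|\theta^*)$. The relative forecast error of agent $i$ is
$$q_{i,t}(s)=\frac{m_{i,t}(s)}{\ell_i(s|\theta^*)}-1=\sum_{\theta\in\Theta_i'}\mu_{i,t}(\theta)\big(L_i(s,\theta)-1\big).\tag{2}$$
The fraction in (1) equals $L_i/(1+q_{i,t})$, so $\bar\mu_t$ evolves autonomously. Its linearization at zero is given, for $\theta\in\Theta'$, by
$$M_t^\theta=A+D_t^\theta,\qquad D_t^\theta=\operatorname{diag}\big(a_{ii}(L_i(\omega_{i,t},\theta)-1)\big),\qquad \mathbb ED_t^\theta=0.$$
Let $\Phi_t^\theta=M_t^\theta\cdots M_1^\theta$ and $z_t(\theta)=\Phi^\theta_t\mu_0(\theta)$. By the Furstenberg–Kesten theorem [12], $t^{-1}\log\|\Phi_t^\theta\|$ converges almost surely to a constant $\lambda(\theta)$. The exponent in [1] is $\lambda_1=\max_{\theta\in\Theta'}\lambda(\theta)$.

## III. Assumptions

The first three assumptions are those of [1].

*Assumption 1:* The network is strongly connected.

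*Assumption 2:* $\mu_{i,0}(\theta^*)>0$ for some $i$.

*Assumption 3:* $a_{ii}>0$ for every $i$.

They imply that $A^n$ is entrywise positive. Let $v>0$ satisfy $v^TA=v^T$ and $v^T\mathbf 1=1$. Let $\rho<1$ be the largest modulus of an eigenvalue of $A$ other than $1$. We also need
$$\rho_i=\lim_{t\to\infty}\|A^t\mathbf e_i-v_i\mathbf 1\|^{1/t},$$
the rate at which pure averaging absorbs a disturbance at agent $i$. Note that $\max_i\rho_i=\rho$.

The matrices that update $\mu_t(\theta)$ and $z_t(\theta)$ lie entrywise between $cA$ and $CA$. Hence, for $t\ge n$,
$$\min_i\mu_{i,t}(\theta)\ge c\|\mu_t(\theta)\|,\tag{3}$$
and the same holds for $z_t(\theta)$ and $\Phi_t^\theta\mathbf 1$.

The last assumption is used only where it is stated.

*Assumption 4:* $\ell(s|\theta^*)>0$ for every $s\in S_1\times\dots\times S_n$.

It holds, for example, when signals are independent across agents.

## IV. Learning

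### A. Asymptotic Learning

We use the following known result; see [1, Proposition 1] and [3, Theorem 6].

*Proposition 1:* Under Assumptions 1–3, $\bar\mu_t\to0$ almost surely.

### B. Exponential Learning

The next statement is the counterpart for (1) of [6, Theorem 3], and we do not claim it as new. We prove it because the rule in [6] is different and because the comparison lemma is needed later.

*Proposition 2:* Under Assumptions 1–3, almost surely $t^{-1}\log\mu_{i,t}(\theta)\to\lambda(\theta)<0$ for every $i$ and every $\theta\in\Theta'$.

Let $\Sigma_t=\sum_{k<t}\|\bar\mu_k\|$ and $\Gamma=\sum_{k\ge0}\max_{\theta\in\Theta'}\|\Phi_k^\theta\|$.

*Lemma 1:* There is a constant $C_0$ such that, entrywise,
$$e^{-C_0\Sigma_t}z_t(\theta)\le\mu_t(\theta)\le e^{C_0\Sigma_t}z_t(\theta),\qquad\theta\in\Theta'.\tag{4}$$
If $eC_0\Gamma\|\bar\mu_0\|\le1$, then $\Sigma_\infty\le e\Gamma\|\bar\mu_0\|$.

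*Proof:* The number $1+q_{i,t}(s)$ is a convex combination of the positive numbers $L_i(s,\theta)$. With (2), this gives $|\log(1+q_{i,t}(s))|\le C_0\|\bar\mu_t\|$, and (4) follows by induction.

For the second claim, suppose $\Sigma_t\le e\Gamma\|\bar\mu_0\|$. Then (4) gives $\|\bar\mu_k\|\le e\max_\theta\|\Phi^\theta_k\|\,\|\bar\mu_0\|$ for $k\le t$. Summing yields the same bound for $\Sigma_{t+1}$. ■

*Proof of Proposition 2:* Fix $\theta\in\Theta'$ and drop it from the notation. For $z>0$,
$$v^TM_2M_1z=v^Tz+v^TD_1z+v^TD_2Az+v^TD_2D_1z$$
has mean $v^Tz$. If it were almost surely constant, averaging separately over $\omega_2$ and $\omega_1$ would show that each of the last three terms vanishes. But with positive probability $D_2=D_1\ne0$, and then the last term is positive.

Jensen's inequality therefore gives $\mathbb E\log(v^TM_2M_1z/v^Tz)<0$. By continuity and homogeneity, this expectation is at most $-c$ for all positive vectors satisfying the bound in (3). Hence $\mathbb E\log v^T\Phi_{n+2k}\mathbf 1\le C-ck$, and $\lambda(\theta)<0$ by bounded convergence.

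Both $z_n$ and $\Phi_n\mathbf 1$ are positive. By (3), every entry of $z_t$ is thus within a bounded factor of $\|\Phi_t\|$ for $t\geq n$. Proposition 1 gives $\Sigma_t=o(t)$, and (4) completes the proof. ■

## V. Consensus

### A. The Rate of Consensus

All the vectors $\mu_t(\theta)$ with $\theta\in\bar\Theta$ solve the same linear recursion,
$$x_t=B_tx_{t-1},\qquad B_t=A+G_t,\qquad G_t=\operatorname{diag}\left(\frac{-a_{ii}\,q_{i,t-1}(\omega_{i,t})}{1+q_{i,t-1}(\omega_{i,t})}\right).\tag{5}$$
So does their sum $y_t$, which is nonnegative and nonzero. Both $B_t$ and $y_t$ depend only on $\bar\mu_0$ and the signals. Moreover,
$$\|G_{t+1}\|+\|y_t-\mathbf 1\|\le C\|\bar\mu_t\|.\tag{6}$$

The opinion patterns that averaging never reveals to an informed agent form the subspace
$$U=\{x\in\mathbb R^n:(A^kx)_i=0\text{ for all }i\in\mathcal I,\ k\ge0\}.$$
It is invariant under $A$, and both $B_t$ and $M_t^\theta$ coincide with $A$ on it.

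We say that disagreement is *hidden* at time $t$ if $\mu_t(\theta)\in\mathbb Ry_t+U$ for every $\theta\in\bar\Theta$. Each of these inclusions persists once it holds. Let $\mathcal H$ be the event that disagreement is hidden at some finite time. When $U=\{0\}$, this means exact agreement on the relative probabilities of the states in $\bar\Theta$. When all the $B_t$ are invertible, $\mathcal H$ occurs only if disagreement is hidden at time zero.

Write $\mu_\infty$ for the common limiting belief, and set
$$\Delta_t=\max_i\|\mu_{i,t}-\mu_\infty\|,\qquad d_t=\max_{i,j}\|\mu_{i,t}-\mu_{j,t}\|,\qquad\kappa^*=\max\{\lambda_1,\log\rho\}.$$
The following is our main result.

*Proposition 3:* Let Assumptions 1–3 hold.

(a) Almost surely, $\kappa=\lim_{t\to\infty}t^{-1}\log\Delta_t$ exists and satisfies $\lambda_1\le\kappa\le\kappa^*<0$. Almost surely on $\mathcal H$, $\kappa=\lambda_1$.

(b) If $|\bar\Theta|\ge2$, then for Lebesgue-almost every profile of priors, $\kappa=\kappa^*$ almost surely.

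(c) Under Assumption 4, for every profile of priors, $\kappa\ge\min_{i\in\mathcal I}\log\rho_i$ almost surely outside $\mathcal H$. In particular, if $\rho_i=\rho$ for every informed agent, then almost surely
$$\kappa=\begin{cases}\lambda_1&\text{on }\mathcal H,\\ \max\{\lambda_1,\log\rho\}&\text{outside }\mathcal H.\end{cases}\tag{7}$$

(d) Under Assumption 4, $\limsup_{t\to\infty}t^{-1}\log d_t=\kappa$ almost surely.

The proof uses three lemmas. The first separates disagreement from the average opinion. Given a solution of (5), started at any time, define
$$\alpha_t=\frac{v^Tx_t}{v^Ty_t},\qquad P_t=I-\frac{y_tv^T}{v^Ty_t},\qquad u_t=P_tx_t=x_t-\alpha_ty_t.$$
Then $\|P_t\|\le C$ and $v^TP_t=0$. Substituting $x_t=B_tu_{t-1}+\alpha_{t-1}y_t$ gives
$$u_t=Au_{t-1}+P_tG_tu_{t-1},\qquad\alpha_t-\alpha_{t-1}=\frac{v^TG_tu_{t-1}}{v^Ty_t}.\tag{8}$$
A superscript $\theta\in\bar\Theta$ refers to the solution $x_t=\mu_t(\theta)$.

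*Lemma 2:* Under Assumptions 1–3, the following hold almost surely. For every solution of (5), $\chi=\lim t^{-1}\log\|u_t\|$ exists, and $e^\chi$ is zero or the modulus of an eigenvalue of $A$ other than $1$. The limits $\mu_\infty$ and $\kappa$ exist, and
$$\kappa=\max\Big\{\lambda_1,\max_{\theta\in\bar\Theta}\chi^\theta\Big\},\qquad\limsup_{t\to\infty}\frac1t\log|\alpha_t^\theta-\mu_\infty(\theta)|\le\lambda_1+\chi^\theta.\tag{9}$$
Also, $\|u_t^\theta\|\le Cd_t$ for all large $t$.

*Proof:* We use Perron's theorem in the form given by Pituk [13]. It says that if $u_t=(T+E_t)u_{t-1}$ in a finite-dimensional space and $E_t\to0$, then either $u_t=0$ eventually, or $\|u_t\|^{1/t}$ converges to the modulus of an eigenvalue of $T$. Applying it to (8) on $\{u:v^Tu=0\}$ proves the first claim.

By (6), (8), and Proposition 2, $\alpha_t^\theta$ converges at the rate stated in (9). Call its limit $\mu_\infty(\theta)$, and set $\mu_\infty=0$ on $\Theta'$. For $\theta\in\bar\Theta$,
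$$\mu_t(\theta)-\mu_\infty(\theta)\mathbf 1=u_t^\theta+\big(\alpha_t^\theta-\mu_\infty(\theta)\big)\mathbf 1+\alpha_t^\theta(y_t-\mathbf 1).\tag{10}$$
This bounds $\limsup t^{-1}\log\Delta_t$ by the maximum in (9).

Conversely, $\Delta_t\ge\|\bar\mu_t\|$. The identity
$$u_{i,t}=\frac{1}{v^Ty_t}\sum_jv_j(x_{i,t}y_{j,t}-x_{j,t}y_{i,t})$$
gives $\|u_t^\theta\|\le Cd_t\le2C\Delta_t$ for large $t$. These two bounds give the matching lower limit. ■

Fix $r\in(0,1)$ that is not the modulus of an eigenvalue of $A$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than $r$. It is a real polynomial in $A$. Negative powers of $A$ are taken on the range of $\Pi$. The next lemma is the classical Lyapunov–Perron representation.

*Lemma 3:* Suppose $u_t=Au_{t-1}+b_t$, $u_t=O(r^t)$, and $\sum_{k\ge1}r^{-k}\|b_k\|<\infty$. Then
$$\Pi u_0=-\sum_{k\ge1}A^{-k}\Pi b_k,\qquad\|u_t-A^t(I-\Pi)u_0\|\le Cr^t\sum_{k\ge1}r^{-k}\|b_k\|.$$

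*Proof:* We have $\|A^k(I-\Pi)\|=o(r^k)$ and $\|A^{-k}\Pi\|=o(r^{-k})$. Solving forward gives
$$(I-\Pi)u_t=A^t(I-\Pi)u_0+\sum_{k=1}^tA^{t-k}(I-\Pi)b_k.$$
Solving backward from a time that tends to infinity gives $\Pi u_t=-\sum_{k>t}A^{t-k}\Pi b_k$. Both claims follow. ■

Thus unusually fast decay requires the future signals to cancel the present slow component exactly. The key lemma shows that this has probability zero unless the signals stop acting on the solution altogether.

*Lemma 4:* Let Assumptions 1–4 hold. Let $(R_t,R)$ be either $(P_t,\,I-\mathbf 1v^T)$ or $(I,I)$, and suppose $\Pi R\mathbf e_i\ne0$ for every $i\in\mathcal I$. Let
$$u_t=Au_{t-1}+R_tG_tu_{t-1},$$
with $u_0$ deterministic. Then, almost surely on the event $\mathcal E=\{u_t=O(r^t)\}$, we have $u_t\in U$ for some $t$.

*Proof:* The pair $(\bar\mu_t,u_t)$ is a time-homogeneous Markov chain. Hence $\mathbb P(\mathcal E|\mathcal F_t)=p(\bar\mu_t,u_t)$, where $p$ gives the probability of $\mathcal E$ from each initial state.

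Suppose the lemma fails. By Lévy's zero–one law and Proposition 1, there is a signal sequence along which
$$\bar\mu_\tau\to0,\qquad p(\bar\mu_\tau,u_\tau)\to1,\qquad u_\tau\notin U\text{ for all }\tau.\tag{11}$$
Fix this sequence. For each $\tau\ge n$, restart the chain at time zero from the deterministic state $(\bar\mu_\tau,u_\tau)$, which satisfies (3). Drive all the restarted chains with one fresh random signal sequence. All symbols below refer to the restarted chain, with $\tau$ suppressed. Constants do not depend on $\tau$, and $o(1)$ denotes a quantity that tends to zero almost surely as $\tau\to\infty$, uniformly in $t$.

*Step 1: Linearization.* Since $\lambda_1<0$, we have $\Gamma<\infty$ almost surely. Lemma 1 and (6) give
$$|\mu_{i,t}(\theta)-z_{i,t}(\theta)|\le o(1)z_{i,t}(\theta)\quad(\theta\in\Theta'),\qquad\sum_t\|G_t\|=o(1),\qquad\|R_t-R\|=o(1).$$
Define $\hat q_{i,t}$ by the sum in (2), with $z$ in place of $\mu$. Put
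$$\hat G_t=\operatorname{diag}\big(-a_{ii}\hat q_{i,t-1}(\omega_{i,t})\big),\qquad\varepsilon_{i,t}=\sum_{\theta\in\Theta'_i}z_{i,t}(\theta).$$
Let $h_{i,0}=\|\hat q_{i,0}\|$, and let $h_{i,t}=\varepsilon_{i,t}$ for $t\ge1$. Since $q_{i,0}=\hat q_{i,0}$, for every $t\ge0$ we have
$$|(\hat G_{t+1})_{ii}|\le Ch_{i,t},\qquad|(G_{t+1}-\hat G_{t+1})_{ii}|\le o(1)h_{i,t}.\tag{12}$$

Set $f_t=A^t(I-\Pi)u_0$, which is deterministic, and define
$$X_t=A^{-t}\Pi R\hat G_tf_{t-1},\qquad X=\sum_{t\ge1}X_t,\qquad Y=\sum_{t\ge0}r^{-t}\sum_{i\in\mathcal I}h_{i,t}|f_{i,t}|.$$
Then $\sum_t\|X_t\|\le CY<\infty$ almost surely.

On $\mathcal E$, the sum $\beta=\sum_tr^{-t}\|G_tu_{t-1}\|$ is almost surely finite, and Lemma 3 gives $\|u_t-f_t\|\le Cr^t\beta$. Write
$$G_tu_{t-1}-\hat G_tf_{t-1}=(G_t-\hat G_t)f_{t-1}+G_t(u_{t-1}-f_{t-1}).$$
By (12),
$$\sum_{t\geq1}r^{-t}\|G_tu_{t-1}-\hat G_tf_{t-1}\|\le o(1)(Y+\beta).$$
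It follows that $\beta\le CY$ once this $o(1)$ is below $1/2$. Since $\mathbb P(\mathcal E)\to1$, the first identity of Lemma 3 now shows that, on events whose probability tends to one,
$$\|\Pi u_0+X\|\le o(1)Y.\tag{13}$$

*Step 2: Uniform integrability.* Define the deterministic scale
$$\sigma=\sum_{i\in\mathcal I}\Big(h_{i,0}|f_{i,0}|+\varepsilon_{i,0}\sum_{k=1}^n|f_{i,k}|\Big).$$
Choose $r_0\in(0,r)$ with $\|A^t(I-\Pi)\|\le Cr_0^t$. The matrix $A^{t-1}(I-\Pi)$ lies in the span of $I,A,\dots,A^{n-1}$. It can therefore be written as a combination of these matrices with coefficients bounded by $Cr_0^t$. Applying it to $f_1$ gives the coordinatewise bound
$$|f_{i,t}|\le Cr_0^t\sum_{k=1}^n|f_{i,k}|,\qquad t\ge1.\tag{14}$$
The initial state satisfies (3), and $\mathbb Ez_t(\theta)=A^t\mu_0(\theta)$. Hence $\varepsilon_{i,t}\le C^{t+1}\varepsilon_{i,0}$ surely, and $\mathbb E\varepsilon_{i,t}\le C\varepsilon_{i,0}$. The term of index $t$ in $Y$ is consequently at most $C^{t+1}\sigma$, and its mean is at most $C(r_0/r)^t\sigma$.

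We claim that $\sigma>0$ for large $\tau$. If $\sigma=0$, then $X=0$ and $Y=0$, so (13) forces $u_0=f_0$. Since $h_{i,0}f_{i,0}=0$ for all $i\in\mathcal I$, we get $G_1u_0=0$ for every signal profile. Thus $u_1=f_1$ surely, and $f_1\in U$ by (14). This contradicts (11) at time $\tau+1$.

Each partial sum of $Y/\sigma$ is bounded uniformly in $\tau$, and the remainders tend to zero in $L^1$ uniformly in $\tau$. So the families $Y/\sigma$ and $X/\sigma$ are uniformly integrable.

*Step 3: A lower bound on the fluctuations.* The $X_t$ are martingale differences, and their series converges in $L^1$. Therefore $\mathbb EX=0$ and $\mathbb E\|X_t\|\le2\,\mathbb E\|X\|$.

Let $i\in\mathcal I$. Changing only $\omega_{i,t+1}$, from $s$ to $s'$, changes $X_{t+1}$ by
$$a_{ii}\big(\hat q_{i,t}(s)-\hat q_{i,t}(s')\big)f_{i,t}\,A^{-t-1}\Pi R\mathbf e_i.$$
The last vector is nonzero by hypothesis. The function $\hat q_{i,t}$ has mean zero under $\ell_i(\cdot|\theta^*)$, so its oscillation is at least $\|\hat q_{i,t}\|$. Assumption 4 then yields
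$$\mathbb E\|X_{t+1}\|\ge c\,|f_{i,t}|\,\mathbb E\|\hat q_{i,t}\|,\qquad0\le t\le n.$$

For $t\ge1$, evaluate $\hat q_{i,t}$ at the signal that has just been observed. The recursion for $z_t$ gives
$$\mathbb E\big[\hat q_{i,t}(\omega_{i,t})\,\big|\,\mathcal F_{t-1}\big]=a_{ii}\sum_{\theta\in\Theta_i'}z_{i,t-1}(\theta)\,\mathbb E\big(L_i(\omega_{i,t},\theta)-1\big)^2\ge c\,\varepsilon_{i,t-1}.$$
Since $\mathbb E\varepsilon_{i,t-1}\ge a_{ii}^{t-1}\varepsilon_{i,0}$, we obtain $\mathbb E\|\hat q_{i,t}\|\ge c\,\varepsilon_{i,0}$ for $1\le t\le n$. Every term of $\sigma$ is therefore at most $C\,\mathbb E\|X\|$, so
$$\mathbb E\|X\|\ge c\,\sigma.\tag{15}$$

*Step 4: Contradiction.* By (13) and Step 2, $(\Pi u_0+X)/\sigma\to0$ in probability. Since $X/\sigma$ is tight, the deterministic vectors $\Pi u_0/\sigma$ are bounded. Uniform integrability then gives convergence in $L^1$. Taking means shows that $\Pi u_0/\sigma\to0$. Hence $\mathbb E\|X\|/\sigma\to0$, contrary to (15). ■

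*Proof of Proposition 3:*

(a) Existence and the bounds follow from Lemma 2. Suppose $\mu_T(\theta)=ay_T+\eta$ with $\eta\in U$. Then $u_t^\theta=P_tA^{t-T}\eta$ for $t\geq T$. For any $\theta'\in\Theta'$ we have $A^k\eta=\Phi_k^{\theta'}\eta$, so $\chi^\theta\le\lambda_1$. Thus $\kappa=\lambda_1$ on $\mathcal H$.

(b) We may assume $\rho>0$. Choose $r\in(0,\rho)$ so that no eigenvalue has modulus in $[r,\rho)$.

We first find a slow solution that starts late. Choose $x_T\neq0$ in the range of $\Pi$ with $v^Tx_T=0$, so that $u_T=x_T$. If $W=\sup_kr^{-k}\|u_{T+k}\|$ were finite, Lemma 3 applied from time $T$ would give
$$0<W\le CW\sum_{t>T}\|G_t\|.$$
Almost surely this is impossible for large $T$. By Lemma 2, this solution has $\chi=\log\rho$.

The matrices $B_t$ may be singular, so we must show that this solution can be joined from time zero. Consider finite words $w$ of signal profiles that have positive probability. The product of the matrices $B_t$ along $w$ is a rational function of $\bar\mu_0$, defined for all beliefs. Its maximal rank $k(w)$ is therefore attained for almost every $\bar\mu_0$. Let $k^*=\min_wk(w)$, attained by a word $w^*$.

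Fix $\bar\mu_0$ outside the countably many exceptional null sets. Then $B_t\cdots B_1$ has rank at least $k^*$ for all $t$. Almost surely $w^*$ occurs infinitely often. So for each $T$ there is a $t>T$ for which $B_t\cdots B_{T+1}$ has rank at most $k^*$. The range of this product contains that of $B_t\cdots B_1$, and hence the two ranges are equal. Every solution started at $T$ thus coincides eventually with a solution started at zero.

Consequently $V=\{x_0:\chi<\log\rho\}$ is almost surely a proper linear subspace. It depends only on $\bar\mu_0$ and the signals. When $|\bar\Theta|\ge2$, Lebesgue measure on priors gives $\mu_0(\theta^*)$ a density in $\mathbb R^n$ conditionally on $\bar\mu_0$. By Fubini's theorem, for almost every prior we have $\mu_0(\theta^*)\notin V$ almost surely. Now apply (9).

(c) We may assume $\min_{i\in\mathcal I}\rho_i>0$. Take a positive $r<\min_{i\in\mathcal I}\rho_i$ that is not an eigenvalue modulus, and let $R=I-\mathbf 1v^T$. For $i\in\mathcal I$, the sequence $A^tR\mathbf e_i=A^t\mathbf e_i-v_i\mathbf 1$ is not $O(r^t)$, so $\Pi R\mathbf e_i\ne0$.

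If $\kappa<\log r$, then $u_t^\theta=O(r^t)$ for every $\theta\in\bar\Theta$. By Lemma 4, each $u_t^\theta$ almost surely enters $U$, so $\mathcal H$ occurs. Let $r$ increase to $\min_{i\in\mathcal I}\rho_i$ along a sequence.

(d) By Lemma 2 and $d_t\le2\Delta_t$, it suffices to show that the upper limit is at least $\lambda_1$. Choose $\theta$ with $\lambda(\theta)=\lambda_1$, an agent $i$ with $\theta\in\Theta'_i$, and signals $s,s'$ with $L_i(s,\theta)\neq L_i(s',\theta)$.

When $\bar\mu_t$ is small, switching $\omega_{i,t+1}$ from $s$ to $s'$ moves $\mu_{i,t+1}(\theta)$ by at least $c\mu_{i,t}(\theta)$. It leaves the other agents' beliefs at time $t+1$ unchanged. By Assumption 4,
$$\mathbb P\big(d_{t+1}\ge c\mu_{i,t}(\theta)\,\big|\,\mathcal F_t\big)\ge c$$
for all large $t$. The conditional Borel–Cantelli lemma and Proposition 2 finish the proof. ■

The condition $\rho_i=\rho$ holds on every vertex-transitive weighted network, since all the $\rho_i$ are then equal. Formula (7) also holds, under Assumption 4, whenever there is just one informed agent $i$. Indeed, if $\rho_i<\rho$, a left eigenvector of $A$ whose eigenvalue has modulus $\rho$ vanishes at $i$. It is then a left eigenvector of every $M_t^\theta$ with the same eigenvalue, so $\lambda_1\ge\log\rho$.

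The exception in (7) cannot be removed, and it can make the exponent random.

*Example 1:* Take two agents with $a_{11}=a_{22}=0.9$, so that $\rho=0.8$. Let $|\bar\Theta|=2$ and $\Theta'=\{\theta'\}$. Signals are binary and independent. For each agent, the rare signal has probability $1/100$ under $\theta^*$ and $1/2$ under $\theta'$. Then
$$\lambda_1\le\mathbb E\log\|M_1^{\theta'}\|\le0.02\log45.1+0.98\log0.56<\log0.8.$$
Let both agents give prior $8/49$ to $\theta'$ and divide the remainder differently.

If both first observe the rare signal, every entry of $B_1$ equals $0.1$. Then $\mathcal H$ occurs and $\kappa=\lambda_1$. If instead both observe a long run of common signals, the $B_t$ are invertible during the run and $\bar\mu_t$ shrinks geometrically. By Lemma 1, with positive probability it then stays small enough for all later $B_t$ to be invertible. In that case $\kappa=\log0.8$.

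### B. Generic Weights and the Shape of Disagreement

For almost all weights, the prior alone decides between the two cases of (7).

*Corollary 1:* Fix a strongly connected graph with all self-loops, and priors and signals satisfying Assumptions 2 and 4. For almost every stochastic matrix with this graph, the following holds almost surely. If all the vectors $\mu_0(\theta)$, $\theta\in\bar\Theta$, are multiples of $y_0$, then $\kappa=\lambda_1$. Otherwise $\kappa=\kappa^*$.

*Proof:* For each signal history, $\det B_t$ is a rational function of the weights that is positive at $A=I$. So for almost every $A$, all the $B_t$ are invertible.

If $\mathbf e_i$ is a cyclic vector for $A$, then $\rho_i=\rho$. If it is cyclic for $A^T$ and $i\in\mathcal I$, then $U=\{0\}$. Each cyclicity condition is the nonvanishing of a polynomial in the weights. By (7), it suffices to give one example of each, which we do as in structural controllability [14].

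Ignore the row sums at first. Choose a spanning tree in which each $j\ne i$ has a parent $p(j)$ to whom she listens, and all paths lead to $i$. Take distinct positive diagonal entries, take $a_{j,p(j)}>0$, and set the other entries to zero. The left eigenvector for the eigenvalue $a_{jj}$ is nonzero exactly on the path from $j$ to $i$. All left eigenvectors are thus nonzero at $i$, so $\mathbf e_i$ is cyclic.

Cyclicity survives the addition of small weights on the other edges. It also survives conjugation by the diagonal matrix of the right Perron vector and division by the Perron root, which make the matrix stochastic. For $A^T$, use a tree with the opposite orientation. ■

When averaging is the slower process, the unidimensional opinions found in [8] for DeGroot's model persist in the presence of signals.

*Corollary 2:* Let Assumptions 1–3 hold and let $\rho>e^{\lambda_1}$. Suppose that exactly one eigenvalue $\gamma$ of $A$, counted with multiplicity, has modulus $\rho$, and let $g$ be its right eigenvector. Then almost surely there is a $\xi\in\mathbb R^\Theta$ such that
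$$\gamma^{-t}(\mu_{i,t}-\mu_\infty)\to g_i\,\xi\qquad\text{for all }i.$$
Moreover, $\xi\ne0$ exactly when $\kappa=\log\rho$.

*Proof:* Choose $r<\rho$ larger than $e^{\lambda_1}$ and than all eigenvalue moduli below $\rho$. Then $\sum_tr^{-t}\|G_tu^\theta_{t-1}\|<\infty$. Variation of constants in (8) gives $u_t^\theta=\gamma^t\xi(\theta)g+O(r^t)$. The other terms of (10) are $O(r^t)$, and so is $\bar\mu_t$. Set $\xi=0$ on $\Theta'$. ■

### C. The Consensus Belief

It is remarked in [1], without proof, that the limit generally depends on the signals. Lemma 4 makes this precise on every network. Let $H$ be the Shannon entropy of $\ell(\cdot|\theta^*)$ in nats.

*Proposition 4:* Let Assumptions 1–3 hold.

(a) Under Assumption 4, $\mathbb P(\{\mu_\infty=\pi\}\setminus\mathcal H)=0$ for every belief $\pi$. Almost surely on $\mathcal H$, $\mu_\infty$ lies in a fixed countable set. The atoms of its law therefore have total mass exactly $\mathbb P(\mathcal H)$.

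(b) The law of $\mu_\infty$ is carried by a set of Hausdorff dimension at most $H/(|\lambda_1|+\log(1/\rho))$, read as zero if $\rho=0$.

*Proof:* (a) Choose $r\in(e^{\kappa^*},1)$. Then $\Pi=\mathbf 1v^T$, so $\Pi\mathbf e_i\ne0$ for all $i$. For $\theta\in\bar\Theta$, apply Lemma 4 with $R_t=I$ to $u_t=\mu_t(\theta)-\pi(\theta)y_t$. On $\{\mu_\infty=\pi\}$ this sequence is $O(r^t)$ by Proposition 3(a). Hence $\mathcal H$ occurs almost surely on that event.

If $\mu_T(\theta)=ay_T+\eta$ with $\eta\in U$, then $A^k\eta\to0$, so $\mu_\infty(\theta)=a$. On $\mathcal H$, the limit is therefore determined by a finite signal history.

(b) Fix $\delta>0$ and $0<b<|\lambda_1|+\log(1/\rho)$. By the law of large numbers, the history up to time $t$ eventually has probability at least $e^{-(H+\delta)t}$. There are at most $e^{(H+\delta)t}$ such histories, and each determines all the $\alpha_t^\theta$.

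By (9), for all large $t$ the limit $\mu_\infty$ lies in one of at most $e^{(H+\delta)t}$ fixed balls of radius $e^{-bt}$. By the standard covering bound, the points with this property form a set of dimension at most $(H+\delta)/b$. Intersect these sets along a sequence with $\delta\downarrow0$ and $b\uparrow|\lambda_1|+\log(1/\rho)$. ■

For instance, take two agents with all weights equal to $1/2$, and one distinguishable state. Let agent 1 have informative binary signals and agent 2 a constant signal. Let the priors be positive and not proportional on $\bar\Theta$. Then $U=\{0\}$, $\det B_t=(G_t)_{11}/2\neq0$, and $\rho=0$. The consensus belief has no atoms, yet it lies almost surely in a set of dimension zero.

## VI. Conclusion

Under the assumptions of [1], the whole belief profile converges exponentially fast, whether or not the true state is identifiable. When it is not, the exponent for almost every prior is $\max\{\lambda_1,\log\rho\}$. Agreement then proceeds at the slower of two speeds: that of rejecting distinguishable states and that of averaging opinions. When all signal profiles can occur, we also determined the exponent for every prior in three cases: almost all weights on any strongly connected graph, vertex-transitive networks, and networks with one informed agent.

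We have not settled whether (7) holds for every prior when there are several informed agents and some of them have $\rho_i<\rho$. In that case Proposition 3 gives the exact rate for almost every prior, and two-sided bounds for the rest.
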